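# Model-Free Recovery of Individual Counterfactuals in Hybrid Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

State-triggered interventions in hybrid dynamical systems have a counterfactual semantics, but evaluating it has required a model of the system. Without one, each unit is seen in a single world, and probabilities of causation can in general only be bounded. We show that no model is needed when the dynamics are real analytic and the interventions can be given in small doses. One randomized trial, which takes a fixed number of precise readings from each unit, recovers to accuracy $\delta$ how individual units would have responded to every intervention schedule of a given length. It fails on at most $(\log 1/\delta)^{m+\ell+o(1)}$ units, however large the population. Here $m$ is the dimension of the variation between units and $\ell$ is the dimension of a schedule. We prove that this exponent is optimal. As a consequence, probabilities of causation for robust state-triggered policies can be estimated with the same limiting distribution as if every unit had been observed in every world. We also show that the joint law of all parallel worlds is identified, even against non-analytic alternatives, and we apply the results to fishery management.

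## 1 Introduction

Many causal questions about dynamical systems concern a particular unit. Would this patient have recovered under a lower dosing threshold? Was the early closure of this fishery necessary for its recovery? Zane et al. (2025) gave such questions a precise meaning. Their interventions transform the constraints of a hybrid system, and their parallel worlds share initial conditions and parameters. They left non-parametric identification open, and suggested that estimands might be identifiable under weaker conditions than the system itself.

The standard theory gives little reason for optimism. A unit can be observed in only one world (Holland, 1986). Experiments usually only bound the probabilities of causation (Tian & Pearl, 2000), and models in which experiments determine all counterfactuals are exceptional (Bareinboim et al., 2022; Ibeling & Icard, 2021). Hybrid systems add hidden states, irreversible jumps, and event times that vary from unit to unit.

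A dynamical unit, however, can be perturbed several times before it is committed to a world. We show that a short sequence of tiny interventions yields a record that determines the unit's response to all interventions. The map from records to responses is unknown, but it can be learned from the other units, and we determine how many units are lost in learning it. We assume no parametric form, monotonicity, observability, controllability, or persistence of excitation.

We make three contributions.

1. A model-free trial and estimator that recover the response functions of all but $(\log 1/\delta)^{m+\ell+o(1)}$ units (theorem 1), with a matching lower bound on the exponent (theorem 2).
2. Exact recovery of the binary potential outcomes of robust state-triggered policies for all but polylogarithmically many of $n$ units. This gives root-$n$ estimates of the probabilities of causation (theorem 3).
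3. Non-parametric identification of the joint law of all worlds (theorem 4), with counterexamples showing what fails when the assumptions are removed (proposition 1).

## 2 Related Work

**In Causality.** Point identification of cross-world quantities usually rests on an assumed link between worlds. Examples include monotonicity (Pearl, 1999), other support restrictions (Koch & Imai, 2026), and invertible mechanisms with aligned noise (Nasr-Esfahany et al., 2023; Tan et al., 2026). In our setting the experiment reveals the link.

The closest statistical methods are synthetic controls and their extensions (Abadie et al., 2010; Agarwal et al., 2020; Choi et al., 2024), which borrow outcomes from units with similar records. They assume that the available records reveal the relevant latent factors, and their guarantees require a growing number of measurements per unit. We construct a sufficient record of fixed length. On the other hand, those methods tolerate a fixed level of noise, and our rates do not.

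**In Control Theory.** Moore (1956) exhibited a machine whose states are pairwise distinguishable, although no single experiment determines the initial state. Sussmann (1979) showed that analytic systems with continuous inputs avoid this problem, since they admit universal inputs. Sontag (2002) showed that $2d+1$ separate experiments extract all available information about $d$ parameters. Takens (1981) and Aeyels (1981) obtained related counts for generic systems without inputs. Our lemma 1 is a tool of this kind, adapted to jumps that need not be invertible. Its proof uses Sontag's dimension count and a rank argument in the manner of Krener (1974). Such results say that a record can be decoded by someone who knows the model. Our theorems concern decoding without it.

**In Learning Theory.** The upper bound uses a subsampling argument for stable compression schemes (Clarkson & Shor, 1989; Bousquet et al., 2020). The lower bound uses Gaussian priors as in information-based complexity (Traub et al., 1988).

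## 3 Hybrid Systems with Dosable Interventions

A *unit* is a point $x=(\xi,\theta)$ of an open set $X\subseteq\mathbb R^d$, listing its initial condition and parameters. It flows along a vector field $f$ and jumps only when intervened upon. We observe it through a *reading* $h(x)\in\mathbb R^{d_y}$. Norms are maximum norms unless stated otherwise.

**Assumption 1 (Analytic and Dosable).**

1. The maps $f$ and $h$ are real analytic on $X$, and the flow $\varphi_t$ of $f$ exists for all $t\ge0$.
2. The jump maps $G_a:X\to X$ are indexed by doses $a$ in a compact box $\Delta\subset\mathbb R^q$, $q\ge1$, which has nonempty interior and contains $0$.
3. The map $(a,x)\mapsto G_a(x)$ is analytic on a neighborhood of $\Delta\times X$, and $G_0$ is the identity.

On a convex domain, any analytic jump map $\tilde G$ belongs to such a family, namely $G_a=(1-a)\,\mathrm{id}+a\tilde G$ with $a\in[0,1]$. Several jump maps are handled by composing their families. This covers irreversible do-interventions, provided that the experimenter can also apply them in part.

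**Definition 1 (Schedules and Responses).** A *round* is a pair $u=(a,t)\in A=\Delta\times[0,\infty)$, acting by $T_u=\varphi_t\circ G_a$. A *schedule* is a finite sequence $w=u_1\cdots u_j$, acting by $T_w=T_{u_j}\circ\cdots\circ T_{u_1}$. The *response function* of $x$ and its *record* under $w$ are
$$R_x(w)=h(T_wx),\qquad \Phi_w(x)=\big(h(x),R_x(u_1),\dots,R_x(u_1\cdots u_j)\big).$$

The response function lists a unit's readings in all worlds. An experiment reveals one record.

**Example 1 (Dosing).** A drug concentration $c$ decays at a hidden rate and drives hidden physiological states, and a biomarker is read. The jump is $c\mapsto c+a$. If $c$ starts at zero, passive observation says nothing about the decay rate. Patients with identical untreated histories can therefore have different response functions.

**Assumption 2 (Bounded Population).** The units lie in $K=\iota([0,1]^m)$, where $\iota$ is analytic on a neighborhood of the cube and takes values in $X$.

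The experimenter knows $\Delta$ and upper bounds for $d$ and $m$. By adding dummy coordinates, we may treat these bounds as exact. The maps $f,G,h,\iota$ are unknown.

## 4 Recovering Parallel Worlds from One Trial

Fix a time limit $\tau>0$ and a number of rounds $J\ge1$. We aim to recover each $R_x$ uniformly on
$$W=(\Delta\times[0,\tau])^J,\qquad \ell=\dim W=J(q+1).$$
Shorter schedules are included by appending null rounds. We identify $W$ with $[0,1]^\ell$ and write $\|\cdot\|$ for the supremum norm on $W$.

The trial begins with a small schedule, which we call a *probe*. For a schedule $p$, let $sp$ be the schedule with all doses and times multiplied by $s$.

**Lemma 1 (Small Probes Separate Responses).** *Let assumption 1 hold, and let $K\subset X$ be compact. For almost every $p\in A^{4d-1}$ there is $s_0>0$ such that, for $0<s<s_0$ and $x,x'\in K$,*
$$\Phi_{sp}(x)=\Phi_{sp}(x')\quad\Longrightarrow\quad R_x=R_{x'}.$$

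The proof is in appendix B. We have not optimized the length of the probe. Given a small $\delta>0$, set
$$r=\lceil\log(1/\delta)\rceil,\qquad b=\lceil\log r\rceil,\qquad s=b^{-r/2}.$$

**Definition 2 (The Trial).** Apply the probe $sp$ to each of the units $x_1,\dots,x_n$, and let $v_i$ be the record of unit $i$. Then continue each unit with an independent, uniformly random schedule $w_i\in W$, and take one final reading $y_i$. Every reading may carry an error of at most $s^b$. We require that, given $v_1,\dots,v_n$, the pairs $(w_i,y_i)$ are independent and each $w_i$ is uniform.

Each unit is thus read $4d+1$ times. To define the estimator, partition a cube $[0,1]^k$ into $b^k$ congruent cells. Let $\mathcal Q_j$ denote the maps that are polynomials of degree less than $j$ on each cell. Coefficients refer to coordinates in which the cell is a unit cube.

**Definition 3 (The Estimator).** A *candidate* is a map $\Psi:[0,1]^m\to\mathbb R^{4dd_y}$ in $\mathcal Q_{br}$ with coefficients in $b^{-br}\mathbb Z\cap[-b,b]$. For each candidate, do the following.

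1. Give unit $i$ a label $\hat\omega_i\in[0,1]^m$ with $|\Psi(\hat\omega_i)-v_i|\le2s^b$, chosen by a fixed semialgebraic rule. If there is none, set $\hat\omega_i=0$.
2. Among maps $F:[0,1]^m\times W\to\mathbb R^{d_y}$ in $\mathcal Q_r$, minimize the Euclidean norm of the coefficients subject to
$$|F(\hat\omega_i,w_i)-y_i|\le bs,\qquad i=1,\dots,n.\tag{1}$$

For the first candidate that makes (1) feasible, output $\hat R_i=F(\hat\omega_i,\cdot)$.

**Theorem 1 (Recovery of Individual Responses).** *Let assumptions 1 and 2 hold. For almost every $p\in A^{4d-1}$ there is $\delta_0>0$ with the following property. For every $\delta<\delta_0$, every $n$, and all $x_1,\dots,x_n\in K$, with probability at least $1-\delta$,*
$$\#\{i:\|\hat R_i-R_{x_i}\|>\delta\}\ \le\ b^{m+2\ell+1}r^{m+\ell}\ =\ (\log1/\delta)^{m+\ell+o(1)}.$$

The bound does not depend on $n$, and the units need not be a random sample. The target $R_{x_i}$ is the response of the unit as it was *before* the probe.

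The proof, in appendix C, has three parts. Tame geometry makes lemma 1 polynomially stable as the probe shrinks, which shows that some candidate is feasible. The Remez inequality shows that an estimate that is wrong somewhere is detectably wrong on many schedules. Finally, a solution of (1) is determined by a few units, so the remaining units act as tests of it.

### 4.1 The Exponent Is Optimal

**Theorem 2 (Lower Bound).** *Fix $m,\Delta,\tau,J$ and $\nu\ge1$. Consider any procedure that, given $\delta$ and $n$ units, applies schedules of any length, takes at most $\nu n$ exact readings, and outputs estimates $\hat R_1,\dots,\hat R_n$. It may be adaptive and randomized.*

*There is a system satisfying assumptions 1 and 2, with $d=m+1+2Jq$, and a sequence $\delta\to0$ with populations of size $n\ge c(\log1/\delta)^{m+\ell}$, along which*
$$\Pr\big(\|\hat R_i-R_{x_i}\|\le\delta\text{ for at least half of the units}\big)\to0.$$
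*Here $c>0$ depends only on $m,\ell,\nu$.*

The system is fixed as $\delta\to0$, just as in theorem 1. The proof is in appendix D.

## 5 Causal Estimands for State-Triggered Policies

The trial uses only schedules chosen in advance. We now pass to interventions whose timing depends on the unit.

**Definition 4 (Policy and Execution).** A *history* is a sequence $\eta_j=(y_0,u_1,y_1,\dots,u_j,y_j)$ of readings and rounds. A $J$-round *policy* specifies, for each $j\le J$, a dose $a_j=\alpha_j(\eta_{j-1})$ and an open trigger set $O_j(\eta_{j-1})\subseteq\mathbb R\times\mathbb R^{d_y}$. Both have Borel graphs. The *execution* of the policy on a continuous response function $R$ starts from its initial reading and sets
$$y(t)=R\big(u_1\cdots u_{j-1}(a_j,t)\big),\qquad t_j=\inf\{t\in[0,\tau]:(t,y(t))\in O_j\},$$
with $\inf\emptyset=\tau$, $u_j=(a_j,t_j)$ and $y_j=y(t_j)$. An *outcome* is a Borel function of $\eta_J$ with values in $\{0,1\}$.

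Suppose that $h$ lists some of the state coordinates, and that the jump sets depend on those coordinates, the clock, and past events. Taking $O_j$ to be the interior of the jump set gives the flow-preferring rule of Zane et al. (2025, Defs. 3 and 4).

To run a policy on an estimated response, we allow for measurement error, much as in the perturbed systems of Goebel et al. (2012).

**Definition 5 (Robust Outcome).** A *$\delta$-execution* on $R$ is a history with schedule in $W$ that uses the doses $a_j=\alpha_j(\eta_{j-1})$ and satisfies the following conditions.

1. Each $y_j$, including $y_0$, is within $\delta$ of $R(u_1\cdots u_j)$.
2. For each $t\in[0,t_j)$, some $y$ within $\delta$ of $y(t)$ has $(t,y)\notin O_j$.
3. Either $t_j=\tau$ or $(t_j,y_j)\in\overline{O_j}$.

An outcome is *$\delta$-robust* at $x$ if it takes the same value on all $\delta$-executions on $R_x$. It is *robust* at $x$ if this holds for some $\delta>0$.

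We impute the value $1$ to unit $i$ if some $\delta$-execution on $\hat R_i$ has outcome $1$, and the value $0$ otherwise.

**Theorem 3 (Recovery of Potential Outcomes).** *In the setting of theorem 1, the following hold.*

*(a) If $\|\hat R_i-R_{x_i}\|\le\delta$, then the imputation for unit $i$ is correct simultaneously for all $J$-round policies and all outcomes that are $2\delta$-robust at $x_i$.*

*(b) Let $x_i=\iota(\omega_i)$, where the $\omega_i$ are independent with a common bounded density. Let $Y_1,\dots,Y_k$ be semialgebraic outcomes of semialgebraic $J$-round policies, each robust at $\iota(\omega)$ for Lebesgue-almost every $\omega$. Take $\delta=n^{-\log\log n}$. With probability tending to one, the vector $(Y_1,\dots,Y_k)$ is imputed exactly for all but $(\log n)^{m+\ell+o(1)}$ units.*

*(c) Under the conditions of (b), let $\pi=\Pr((Y_1,\dots,Y_k)\in E)$ for some $E\subseteq\{0,1\}^k$. The imputed frequency $\hat\pi$ of $E$ satisfies*
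$$\sqrt n\,(\hat\pi-\pi)\ \Rightarrow\ \mathcal N\big(0,\pi(1-\pi)\big).$$

This is the limit obtained by an oracle that observes every unit in all $k$ worlds. The trial does not depend on the policies, so it can be reused for new questions. The proof is in appendix E.

### 5.1 Identification

Identification needs neither assumption 2 nor robustness. It also holds against rival models that are not analytic or finite-dimensional.

**Definition 6 (Response Model).** A *response model* is a random continuous function $R'$ on $\bigsqcup_{j\ge0}A^j$, with values in $\mathbb R^{d_y}$, that is unchanged when a null round is prepended to the schedule. Its *experimental laws* are the laws of its records, one for each schedule.

**Theorem 4 (Experiments Determine All Counterfactuals).** *Let assumption 1 hold, and let $x$ have any Borel law on $X$. Every response model with the same experimental laws as $R_x$ has the same law as $R_x$. In particular, the two agree on the joint law of the executions of any countable family of policies.*

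The proof is in appendix F. The conclusion survives independent Gaussian reading errors of known variance, since the experimental laws can then be recovered by deconvolution. The next result, proved in appendix G, marks its limits.

**Proposition 1 (Failures of Identification).** *In each of the following settings, there are models with identical experimental laws in which a probability of necessity and sufficiency takes every value in $[0,1/2]$.*

*(a) The system is smooth but not analytic.*

*(b) The jump maps can be applied only at full strength.*

*(c) The system has a jump of its own, triggered by hidden coordinates.*

*Moreover, for each $k\ge1$ there is a system satisfying assumption 1, with $d=2k+2$, whose response law is not determined by the schedules with at most $k$ nonzero doses.*

The number of jumps per unit must therefore grow linearly with $d$, as it does in our trial.

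## 6 Case Study: Attribution in a Fishery

In the fishery of Zane et al. (2025), the state comprises three biomasses, three harvest rates, and the cumulative catch $z$. The season closes when $z$ passes a quota, at which point the harvest rates are set to zero. Suppose that only the catch and the biomass of the fished species are observed.

The Holling–Tanner equations are analytic for positive biomasses and positive ecological parameters. On a bounded time interval each biomass grows at most exponentially. Working up the food chain, each per-capita growth rate is then bounded below, so the biomasses stay away from zero. The flow therefore exists for all $t\ge0$. Multiplying the harvest rates by $1-a$, with $a\in[0,1]$, makes closure dosable, and assumption 1 holds. The estimator uses none of these equations. It applies equally to any other analytic ecosystem within the dimension bounds.

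A quota policy has two rounds. The first has dose $0$ and ends when the quota is passed. The second has dose $1$ and ends at total time $\tau$. Let $Y_1$ and $Y_2$ indicate that the final biomass exceeds a target $\gamma$ under two different quotas. The probabilities of necessity, of sufficiency, and of both are
$$\Pr(Y_2=0\mid Y_1=1),\qquad\Pr(Y_1=1\mid Y_2=0),\qquad\Pr(Y_1=1,\,Y_2=0).$$

With a positive harvest rate, $z$ increases strictly, so the closing times of $\delta$-executions converge to the true closing time as $\delta\to0$. Each outcome is thus robust unless the final biomass equals $\gamma$. For all but countably many $\gamma$, this excludes only a null set of $\omega$. Here $\ell=4$. For a population as in theorem 3(b), we therefore recover both outcomes for all but $(\log n)^{m+4+o(1)}$ of $n$ stocks. By the delta method, all three estimates have the oracle's limiting law, provided the conditioning events have positive probability.

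Zane et al. also ask whether closing before a time $\lambda$ was necessary for success (their example 6). They note that exogeneity fails for this query, and they doubt that it can be identified non-parametrically. Their estimand is
$$\Pr(Y_\lambda=0\mid t_1<\lambda,\ Y_1=1),$$
where $t_1$ is the closing time under the first quota and $Y_\lambda$ indicates success under closure at time $\lambda$. It is a function of the joint law of two executions, so theorem 4 identifies it from experiments. Theorem 3 applies too, whenever ties at $\lambda$ and $\gamma$ occur only on null sets.

## 7 Limitations and Future Work

Our rates require readings with $(\log1/\delta)^{1+o(1)}$ accurate bits. We prove no rate under a fixed level of noise. The threshold $\delta_0$ depends on the system and the probe, and it may be extremely small. The estimator searches exhaustively over candidates. Theorem 1 thus describes the information in a trial, and a practical algorithm remains to be found.

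We also require experiments on many separate units, each deterministic given its initial condition and parameters. Process noise is not covered. Hidden triggers cannot be allowed in general, by proposition 1, but it would be useful to know which of them are harmless.

## 8 Conclusion

For analytic hybrid systems with dosable interventions, the coupling between parallel worlds can be measured without a model. Observing each unit in only one world costs a polylogarithmic number of units, and the exponent of that cost is exactly $m+\ell$. The cost is small enough to leave the limiting law of the estimated probabilities of causation unchanged.

## A Standard Facts

### A.1 Tame Geometry

A set is *definable* if it has a first-order description using real constants, arithmetic, order, and analytic functions restricted to compact boxes in their domains. We use three facts (van den Dries & Miller, 1996).

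- **(T1)** A definable set is a finite union of connected analytic submanifolds. Projection does not increase its dimension.
- **(T2)** In a definable family of subsets of $\mathbb R$, each member is a union of a uniformly bounded number of points and intervals.
- **(T3)** A definable function on $(0,s_0)$ either vanishes near $0$, or is asymptotic to $cs^a$ as $s\to0$ for some $c\ne0$ and $a\in\mathbb Q$.

### A.2 Polynomials

**Lemma 2 (Approximation).** *Suppose that $|\partial^\alpha H|\le\alpha!\,\Lambda^{1+|\alpha|}$ on $[0,1]^k$ for all $\alpha$. If $b\ge b_0(k,\Lambda)$, then for every $j\ge1$, some member of $\mathcal Q_j$ with coefficients in $b^{-j}\mathbb Z\cap[-b,b]$ is uniformly within $b^{-j/2}$ of $H$.*

*Proof.* Expand $H$ at a corner of each cell. The rescaled Taylor coefficients are at most $\Lambda(\Lambda/b)^{|\alpha|}\le b$, and the remainder is at most $\Lambda(k\Lambda/b)^j$. Rounding toward zero adds at most $j^kb^{-j}$. The total is at most $(C/b)^j$ with $C=C(k,\Lambda)$, so it suffices to take $b\ge C^2$. ∎

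By Cauchy's estimates, such a $\Lambda$ exists for every map analytic near the cube. It can be chosen uniformly when the map depends analytically on a parameter in a compact interval.

**Lemma 3 (Remez Inequality on a Cube).** *If a polynomial $P$ of degree less than $r$ satisfies $|P|\le1$ on $[0,1]^\ell$ outside a set of measure at most $2^{-\ell}$, then $|P|\le8^{\ell r}$ on the cube.*

*Proof.* The inequality of Remez (1936) gives $\sup_{[0,1]}|P|\le(4/|E|)^{\deg P}\sup_E|P|$ for measurable $E\subseteq[0,1]$. This settles $\ell=1$. In general, consider the lines parallel to the last axis. Those that meet the exceptional set in measure greater than $1/2$ have base points in a set of measure at most $2^{-(\ell-1)}$. On all other lines, $|P|\le8^r$. Fix the last coordinate and apply induction. ∎

## B Proof That Small Probes Separate Responses

Let $Z=X\times X$, with $T_w$ acting on both factors, and let $\kappa=q+1$. Put
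$$g(x,x')=\|h(x)-h(x')\|_2^2,\qquad N=\{z\in Z:g(T_wz)=0\text{ for all schedules }w\}.$$
Then $N$ is the set of pairs with equal response functions. It is closed, and $T_uN\subseteq N$ for $u\in A$.

The map $(u,z)\mapsto T_uz$ is analytic near $A\times Z$. Since $A$ is convex with nonempty interior, an analytic identity that holds on a nonempty relatively open subset of $A^j$ holds on a neighborhood of $A^j$. We write $\operatorname{rk}$ for the maximal rank of a differential. On a connected analytic manifold, it is attained on a dense open set.

### B.1 Intermediate Results

**Lemma 4 (Rank Growth).** *Let $P$ be a connected analytic manifold, and let $\psi:P\to Z$ be analytic, with $g\circ\psi=0$ and $\psi(P)\not\subseteq N$. Then the map $\psi^+(\zeta,u)=T_u\psi(\zeta)$ on $P\times A$ has $\operatorname{rk}\psi^+\ge\operatorname{rk}\psi+1$.*

*Proof.* Suppose not. Since $\psi^+(\cdot,0)=\psi$, both maps then have the same maximal rank $\rho$. Choose $\zeta_0$ at which $\psi$ has rank $\rho$. The minors of $D\psi^+$ of order $\rho+1$ vanish identically, so $\psi^+$ has constant rank near $(\zeta_0,0)$ in $P\times\mathbb R^\kappa$.

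By the rank theorem, $\psi^+$ maps a product neighborhood $P_0\times U_0$ into an embedded $\rho$-dimensional submanifold $V$. Moreover, $\psi(P_0)$ contains a relatively open neighborhood $V_0$ of $\psi(\zeta_0)$ in $V$. Hence $g=0$ on $V_0$, and $T_uV_0\subseteq V$ for $u\in U_0$.

By continuity and induction on $j$, we have $T_w\psi(\zeta)\in V_0$ for all $(\zeta,w)$ near $(\zeta_0,0)$ in $P\times A^j$. So $g(T_w\psi(\zeta))$ vanishes near that point, and therefore on all of $P\times A^j$. This holds for every $j$, giving $\psi(P)\subseteq N$, a contradiction. ∎

**Lemma 5.** *The set $N$ is the zero set of an analytic function $Q$ on $Z$.*

*Proof.* Let $Q(z)$ be the integral of $g(T_wz)$ over a closed cube in the interior of $A^{2d}$. Then $Q$ is analytic and vanishes on $N$.

Suppose that $Q(z)=0$ but $z\notin N$. Then $g(T_wz)=0$ on $A^{2d}$, and hence, by padding, on $A^j$ for all $j\le2d$. Define $\psi_j(w)=T_wz$ on the interior of $A^j$. For $w$ near $0$ it takes values outside the closed set $N$. Lemma 4 gives $\operatorname{rk}\psi_{j+1}\ge\operatorname{rk}\psi_j+1$ for $j=0,\dots,2d$. This contradicts $\dim Z=2d$. ∎

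**Lemma 6 (Small Rounds Erase Nothing).** *For compact $K'\subset Z$ there is $\epsilon>0$ such that, for $z\in K'$ and $|u|\le\epsilon$, the differential $D_zT_u$ is invertible, and $T_uz\in N$ implies $z\in N$.*

*Proof.* By compactness, it suffices to work near a point $(0,z_0)$. Invertibility follows from $T_0=\mathrm{id}$. If $z_0\notin N$, the implication follows from continuity, so let $z_0\in N$.

Let $I$ be the ideal of analytic germs at $z_0$ that vanish on $N$. Rings of convergent power series are Noetherian, so $I$ has a finite column vector of generators $\chi$. Since $Q\in I$, the zero set of $\chi$ near $z_0$ is exactly $N$.

For $z\in N$ near $z_0$, the function $u\mapsto\chi(T_uz)$ vanishes near $0$. Hence every Taylor coefficient of $\chi(T_uz)$ with respect to $u$ has entries in $I$. Let $\mathcal O$ be the ring of analytic germs at $(0,z_0)$, with maximal ideal $\mathfrak m$. The entries of $\chi(T_uz)$ lie in $I\mathcal O+\mathfrak m^j$ for every $j$. By Krull's intersection theorem, they lie in $I\mathcal O$.

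Thus $\chi(T_uz)=S(u,z)\chi(z)$ for an analytic matrix $S$. Setting $u=0$ gives $\chi(z)=S(0,z)\chi(z)$, and so
$$\chi(T_uz)=\big(\mathrm{Id}+S(u,z)-S(0,z)\big)\chi(z).$$
This matrix is invertible near $(0,z_0)$, which proves the implication. ∎

### B.2 Proof of Lemma 1

Let $L=4d-1$, and enlarge $K$ to a finite union of closed boxes in $X$. Choose a compact neighborhood $K'$ of $K\times K$. Choose $\epsilon$ as in lemma 6, and so small that $L$ rounds from $A_\epsilon=\{u\in A:|u|\le\epsilon\}$ cannot move $K\times K$ out of $K'$. The set
$$\Sigma=\{(z,w)\in K^2\times A_\epsilon^L:\ Q(z)\ne0,\ \ g(T_{u_1\cdots u_j}z)=0\text{ for }0\le j\le L\}$$
is definable. Its projection $\mathcal B$ to $A_\epsilon^L$ is the set of probes that fail to separate responses. We claim that $\dim\Sigma<\kappa L$.

Otherwise, by (T1), $\Sigma$ contains a connected analytic manifold $P$ of dimension at least $\kappa L$. Shrink $P$ so that all the maps
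$$(z,w)\mapsto(z,u_1,\dots,u_j)\qquad\text{and}\qquad(z,w)\mapsto T_{u_1\cdots u_j}z$$
have constant rank, and so that the image $P_j$ of the first is a connected embedded manifold. The second map induces $\psi_j:P_j\to Z$, of constant rank $\rho_j$. We have $g\circ\psi_j=0$, and $\psi_j$ avoids $N$ by lemma 6. Lemma 4 therefore gives $\rho_j\le2d-1$.

Let $c_j$ be the codimension of $P_j$ in $P_{j-1}\times\mathbb R^\kappa$. Since $\dim P_0=\rho_0$,
$$\sum_{j=1}^Lc_j=\rho_0+\kappa L-\dim P\le\rho_0.$$
So at least $L-\rho_0$ of the $c_j$ are zero.

The map $\psi_j$ is the restriction of $\psi_{j-1}^+$ to $P_j$. At points of $P_j$, the rank of $\psi_{j-1}^+$ is at least $\rho_{j-1}$, because $D_zT_u$ is invertible. Hence $\rho_j\ge\rho_{j-1}-c_j$. If $c_j=0$, then $P_j$ is open in $P_{j-1}\times\mathbb R^\kappa$, and lemma 4 gives $\rho_j=\operatorname{rk}\psi_{j-1}^+\ge\rho_{j-1}+1$. Summing over $j$,
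$$\rho_L\ \ge\ \rho_0+(L-\rho_0)-\sum_jc_j\ \ge\ L-\rho_0.$$
Thus $L\le4d-2$, a contradiction. This proves the claim, and so $\mathcal B$ is a definable null set.

By Fubini's theorem, $\{s\in(0,1):sp\in\mathcal B\}$ is null for almost every $p$. By (T2) it is then finite. Hence $sp\in A_\epsilon^L\setminus\mathcal B$ for all small $s>0$. ∎

## C Proof of Theorem 1

Fix $p$ as in lemma 1, and condition on the records $v_i$. Write
$$x_i=\iota(\omega_i),\qquad R_i=R_{x_i},\qquad R(\omega,w)=R_{\iota(\omega)}(w),\qquad\Phi_s=\Phi_{sp}\circ\iota.$$
As $\delta\to0$, we have $r,b\to\infty$ and $s\to0$. All inequalities below hold once $\delta$ is below a threshold that does not depend on $n$ or on the units.

The map $(s,\omega,w)\mapsto h(T_wT_{sp}\iota(\omega))$ is analytic near $[0,1]\times[0,1]^m\times W$, and it equals $R$ at $s=0$. Therefore
$$|y_i-R_i(w_i)|\le Cs+s^b\le(b-2)s.\tag{2}$$

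**Step 1: Some candidate is feasible.** Regarding $s$ as a free variable, consider
$$\mu(s)=\min\Big(1,\ \inf\big\{|\Phi_s(\omega)-\Phi_s(\omega')|:\|R(\omega,\cdot)-R(\omega',\cdot)\|\ge s\big\}\Big).$$
This function is definable. It is positive for small $s$, by compactness and lemma 1. By (T3), there is an exponent $a$ with $\mu(s)\ge s^a$ for small $s$. That is,
$$|\Phi_s(\omega)-\Phi_s(\omega')|<s^a\quad\Longrightarrow\quad\|R(\omega,\cdot)-R(\omega',\cdot)\|<s.\tag{3}$$

Lemma 2 gives a candidate $\Psi^*$ within $b^{-br/2}=s^b$ of $\Phi_s$, and a map $F^*\in\mathcal Q_r$ within $s$ of $R$. For this candidate, $\omega_i$ is an admissible label. The chosen label thus satisfies
$$|\Phi_s(\hat\omega_i)-\Phi_s(\omega_i)|\le4s^b<s^a.$$
By (3), $\|F^*(\hat\omega_i,\cdot)-R_i\|\le2s$. By (2), $F^*$ satisfies (1).

**Step 2: Errors are detectable.** Fix any candidate, and hence its labels. Call unit $i$ *bad* for $F\in\mathcal Q_r$ if $\|F(\hat\omega_i,\cdot)-R_i\|>\delta$. We claim that a fixed $F$ satisfies the constraint of a bad unit with probability at most $1-\vartheta$, where $\vartheta=(2b)^{-\ell}$.

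By (2), the constraint implies that $w_i$ lies in
$$E_i=\{w:|F(\hat\omega_i,w)-R_i(w)|\le2bs\}.$$
Suppose that $E_i$ has measure greater than $1-\vartheta$. Its complement then has relative measure below $2^{-\ell}$ in every cell. On each cell, $F(\hat\omega_i,\cdot)-F^*(\omega_i,\cdot)$ is a polynomial of degree less than $r$, and on $E_i$ it is bounded by $3bs$. Applying lemma 3 to each cell and coordinate gives
$$\|F(\hat\omega_i,\cdot)-R_i\|\le3bs\,8^{\ell r}+s\le4b\,(8^\ell/\sqrt b)^r\le e^{-r}\le\delta.$$
So the unit is not bad, which proves the claim.

**Step 3: A feasible candidate has few bad units.** Keep the candidate fixed. The map $F$ has $M\le d_y(br)^{m+\ell}$ coefficients, and (1) is a system of linear inequalities in them. For $I\subseteq[n]$, let $F_I$ be the minimum-norm solution of the constraints of the units in $I$, when one exists.

Suppose that $F_{[n]}$ exists. By the optimality conditions, its coefficient vector is a nonnegative combination of the inward normals of the active inequalities. By Carathéodory's theorem for cones, at most $M$ normals are needed. Hence there is a set $I_0$ of at most $M$ units such that $F_I=F_{[n]}$ whenever $I\supseteq I_0$.

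Let $\mathcal E$ be the event that $F_{[n]}$ exists and has at least $M+2t$ bad units. Independently of the trial, form $I$ by including each unit with probability $1/2$. Let $\mathcal E'$ be the event that $F_I$ exists, satisfies all $n$ constraints, and has at least $t$ bad units outside $I$.

Condition on $I$ and on the data of its units. This fixes $F_I$, and the other units remain independent. Step 2 gives $\Pr(\mathcal E')\le e^{-\vartheta t}$.

Now condition instead on trial data for which $\mathcal E$ holds. The set $I$ contains $I_0$ with probability at least $2^{-M}$. Independently, with probability at least $1/2$, it omits at least half of the bad units outside $I_0$. These two events imply $\mathcal E'$. Consequently,
$$\Pr(\mathcal E)\le2^{M+1}e^{-\vartheta t}.$$

**Step 4: Union over candidates.** The number $N_\Psi$ of candidates satisfies
$$\log N_\Psi\le4dd_y\,b^m(br)^m\log(2b^{br+1}+1)=r^{m+1+o(1)}.$$
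This is $o(r^{m+\ell})$, because $\ell\ge2$. Take $t=\vartheta^{-1}(M+1+\log N_\Psi+r)$. With probability at least $1-e^{-r}\ge1-\delta$, every feasible candidate has fewer than
$$M+2t=O(b^{m+2\ell}r^{m+\ell})$$
bad units. For small $\delta$ this is at most $b^{m+2\ell+1}r^{m+\ell}$. By step 1, the estimator returns such a candidate. ∎

## D Proof of Theorem 2

**The system.** The state consists of a constant $\omega\in\mathbb R^m$, a clock $c$, and vectors $S_0,\dots,S_{2J-1}\in\mathbb R^q$. All but $\omega$ start at zero. The flow advances only the clock, and $G_a$ adds $c^ja$ to each $S_j$.

After a schedule $w$, the $S_j$ are the moments of the vector measure that places each dose at the time it was given. A signed measure with at most $J$ atoms is determined by its first $2J$ moments, by the Vandermonde determinant. The polynomial map $w\mapsto(c,S)$ is therefore injective on the part of $W$ where all doses and times are nonzero. It must have rank $\ell$ somewhere. Hence there is an affine map $\Pi$ to $\mathbb R^\ell$ such that the values of $\Pi(c,S)$ reached from $W$ include $[0,1]^\ell$.

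Let $k=m+\ell$, and let the reading be $H(\omega,\Pi(c,S))$, where
$$H(\zeta)=\sum_{\alpha\in\mathbb Z_{\ge0}^k}\beta_\alpha\,e^{-(\alpha_1+\dots+\alpha_k)}\prod_{j=1}^k\cos(\pi\alpha_j\zeta_j)$$
and the $\beta_\alpha$ are independent standard Gaussians. Almost surely they grow at most linearly in $\alpha$, so $H$ is analytic on $\mathbb R^k$.

**The population.** For a large integer $r$, put
$$\delta=e^{-(k+1)r},\qquad M=r^k,\qquad\Gamma=\{(i+\tfrac12)/r:0\le i<r\}.$$
Place $\lfloor r^\ell/(4\nu)\rfloor$ units at each *site* $\omega\in\Gamma^m$. The population has the required size, and the procedure takes at most $M/4$ readings.

Condition on the procedure's random choices and on all $\beta_\alpha$ outside $\{0,\dots,r-1\}^k$. Let $\beta\in\mathbb R^M$ collect the remaining coefficients. Each reading is an adaptively chosen affine function of $\beta$. By induction on the readings, the posterior of $\beta$ is a fixed vector plus a standard Gaussian on a subspace $V$ of codimension at most $M/4$.

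Up to a known vector, the values of $H$ on $\Gamma^k$ are $U\beta$, for a square matrix $U$. By the orthogonality of the discrete cosine transform, its columns are orthogonal, with Euclidean norms at least $e^{-kr}$. All its singular values are therefore at least $e^{-kr}$.

**The probability of success.** If half of the estimates are accurate, then there is a set of accurate units at $\lceil r^m/2\rceil$ distinct sites. Fix one of the at most $2^M$ possible sets. Its estimates predict at least $M/2$ coordinates of $U\beta$ to within $\delta$. Let $U'$ consist of the corresponding rows.

The row space of $U'$ has dimension at least $M/2$, and on it $\|U'v\|_2\ge e^{-kr}\|v\|_2$. Its intersection $V'$ with $V$ has dimension at least $M/4$. Condition also on the component of $\beta$ orthogonal to $V'$. The predictions can be accurate only if the remaining standard Gaussian lies in a fixed ball of radius $\delta\sqrt Me^{kr}=\sqrt Me^{-r}$. For large $r$, the probability of success is thus at most
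$$2^M\big(\sqrt Me^{-r}\big)^{M/4}.$$

This bound is averaged over $H$, and it is summable in $r$. Hence, for almost every fixed $H$, the success probabilities are summable and tend to zero. ∎

## E Proof of Theorem 3

**Lemma 7 (Small Definable Sets).** *If $(B_\delta)_{\delta>0}$ is a definable family of subsets of $[0,1]^m$ with $\operatorname{vol}B_\delta\to0$ as $\delta\to0$, then $\operatorname{vol}B_\delta=O(\delta^c)$ for some $c>0$.*

*Proof.* The supremum of the side lengths of axis-parallel cubes in $B_\delta$ is definable and tends to zero. By (T3), there is a rational $c>0$ such that, for small $\delta$, the set $B_\delta$ contains no cube of side $\lambda=\delta^c$.

Let $e_1,\dots,e_m$ be the standard basis. Set $B^0=B_\delta$ and
$$B^j=\{\omega:\omega+[0,\lambda]e_j\subseteq B^{j-1}\}.$$
By (T2), each line parallel to $e_j$ meets $B^{j-1}$ in a bounded number of intervals, and each interval loses length at most $\lambda$. So $\operatorname{vol}(B^{j-1}\setminus B^j)=O(\lambda)$. Since $B^m$ is empty, the claim follows. ∎

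**Part (a).** The true execution is a $\delta$-execution on $\hat R_i$, so at least one exists. Every $\delta$-execution on $\hat R_i$ is a $2\delta$-execution on $R_{x_i}$. By robustness, all of them have the true outcome.

**Part (b).** Let $B_\delta$ be the set of $\omega$ at which some $Y_j$ is not $2\delta$-robust. Definition 5 is a first-order condition on semialgebraic data and on the restricted analytic map $R(\omega,w)$. The family $B_\delta$ is therefore definable. It decreases to a null set as $\delta\to0$.

By lemma 7 and the density bound, the probability that any sampled unit lies in $B_\delta$ is $O(n\delta^c)$, which tends to zero. Since $\log(1/\delta)=(\log n)^{1+o(1)}$, theorem 1 and part (a) give the claim.

**Part (c).** With probability tending to one, $\hat\pi$ differs from the true sample frequency by at most $(\log n)^{m+\ell+o(1)}/n=o(n^{-1/2})$. The central limit theorem completes the proof. ∎

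## F Proof of Theorem 4

Let $R'$ have the same experimental laws as $R=R_x$. Fix schedules $w_1,\dots,w_k$ and $\epsilon>0$. Choose a compact $K$ with $\Pr(x\in K)\ge1-\epsilon$, and let $p$ be a probe that separates responses on $K$.

For $x\in K$, we have $R_x(pw_j)=F_j(\Phi_p(x))$ for some function $F_j$. It is continuous on $\Phi_p(K)$, because $\Phi_p$ restricted to $K$ is a quotient map onto its image. Extend $F_j$ by zero.

Consider the event that the final reading under $pw_j$ equals $F_j$ of the record under $p$. It depends only on the record under the single schedule $pw_j$. It therefore has probability at least $1-\epsilon$ in both models. The record under $p$ also has the same law in both. By a union bound, the laws of
$$(R(pw_j))_{j\le k}\qquad\text{and}\qquad(R'(pw_j))_{j\le k}$$
are each within $k\epsilon$, in total variation, of the law of $(F_j(\Phi_p(x)))_{j\le k}$.

By lemma 1, we may let $p\to0$ through separating probes of fixed length. The two vectors converge almost surely to $(R(w_j))_j$ and $(R'(w_j))_j$. The expectations of any continuous $[0,1]$-valued function of these limits thus differ by at most $2k\epsilon$. Letting $\epsilon\to0$ shows that the finite-dimensional laws agree. These determine the law of a random continuous function.

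Finally, an execution is a Borel function of the response function. Indeed, $O_j$ is open and $y(t)$ is continuous, so the infimum defining $t_j$ can be taken over rational times. Evaluation $(R,w)\mapsto R(w)$ is continuous for locally uniform convergence, and induction on $j$ completes the proof. ∎

## G Proof of Proposition 1

In (a)–(c), the hidden coordinates $B_0,B_1$ start as fair bits with an arbitrary joint law. Every record will be a function of just one bit, selected by the schedule. The experimental laws then do not depend on the joint law. Two particular schedules will have outcomes $B_0$ and $B_1$, and $\Pr(B_1=1,B_0=0)$ ranges over $[0,1/2]$.

**(a)** Start $(c,v,z)$ at zero, with $\dot c=1$, $\dot v=0$ and $\dot z=v/(1+v^2)$. A dose $a\in[0,1]$ is added to $v$. For $i=0,1$, let $D_i$ be the closed square of half-width $1/8$ centered at $(1,i/2)$. Let $\chi_i$ be a smooth bump supported in $D_i$ and equal to $1$ at its center. Read $(c,v,z)$ and
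$$B_0\chi_0(c,z)+B_1\chi_1(c,z).$$
Since $|\dot z|\le1/2$, no trajectory meets both squares. A single dose $i$ at time $0$ gives the reading $B_i$ at time $1$.

**(b)** Read only $y$, where $y(0)=0$ and
$$\dot y=B_0\,\sigma(B_1)+B_1\,\sigma(B_0),\qquad\sigma(v)=4v(1-v).$$
The two available jumps set $B_0$ or $B_1$ to $1/2$. Before the first jump, $y=0$. The first jump erases one bit and makes $\dot y$ equal to the other.

**(c)** Use the flow and doses of (a). Replace the bump reading by a coordinate $y$ that starts at $0$ and is constant along the flow. Add a jump $y\mapsto1$, triggered when $y\le1/2$ and, for some $i$, both $(c,z)\in D_i$ and $B_i\ge1/2$. The argument of (a) applies.

**Few doses.** We use the Fourier construction of measures with common projections (see Bélisle et al., 1997). Let $f=0$, $y(0)=0$, and $\theta\in\mathbb R^{2k+1}$. Read $y$, and let a dose $a\in[0,1]$ add $a\langle\theta,c(a)\rangle$ to it, where $c(a)=(1,a,\dots,a^{2k})$.

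The Hankel determinant $D(\zeta)=\det(\zeta_{i+j})_{0\le i,j\le k}$ is a nonzero homogeneous polynomial. It vanishes on the span of any $k$ vectors $c(a)$, because the matrix has rank at most $k$ there.

Let $\chi$ be a nonzero smooth function supported in the interior of the unit cube. For small $\epsilon>0$, the functions $1$ and $1+\epsilon D(\partial)\chi$ are distinct probability densities for $\theta$ on the cube. Their Fourier transforms differ by a nonzero multiple of $D\hat\chi$, so they agree on all these spans. A schedule with at most $k$ nonzero doses therefore has the same record law under both densities.

However, the responses to $2k+1$ distinct nonzero single doses determine $\theta$. The two response laws are therefore different. ∎
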